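\documentclass{article}
\usepackage[textwidth=14cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Aircraft Landing Problem with Metric Separations:\\
An $R^{1+o(1)}$-Competitive Runway Assignment\\ for a Given Landing Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assignment of a landing sequence to $R$ runways when each aircraft must receive its runway and landing time before the next one is known. We assume that the separation times form a metric, that different runways need no separation, and that there are no latest landing times. We present a deterministic algorithm under which every landing time is at most $R\cdot 2^{O(\sqrt{\log R\log\log R})}$ times that of the same aircraft in any schedule for the same sequence and starting state. No deterministic algorithm achieves a factor below $R/4$. The upper bound follows from our main theorem: the time-optimal $k$-server problem, in which servers move in parallel and only the elapsed time is paid, has a deterministic $k^{1+o(1)}$-competitive algorithm on every metric space. The best previous deterministic bound known to us is quadratic in $k$, and the known lower bound is linear, so the exponent of this competitive ratio is one.
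\end{abstract}

\section{Introduction}
At an airport with several runways, fixing the order of the landings does not fix the schedule. Each aircraft still needs a runway, and the time for which it blocks that runway depends on the aircraft that follows it there. A good assignment therefore keeps compatible aircraft together. Awasthi, Kramer and L\"assig~\cite{akl} make this assignment in one pass over the sequence: an aircraft that cannot land at its target time takes the runway that delays it least. They report good experimental results for this rule and leave its quality unproved. We ask what \emph{any} one-pass rule can guarantee.

If the separation times form a metric, a runway behaves like a server that travels from one aircraft to the next. All runways recover simultaneously, so the cost is the elapsed time and not the total distance. This leads to the time-optimal $k$-server problem~\cite{kt,fksw}, whose deterministic competitive ratio was known to lie between $\Omega(k)$ and $O(k^2)$.

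We prove that this ratio is $k^{1+o(1)}$ (Theorem~\ref{main}). The bound holds on every metric space and does not depend on its size or aspect ratio. For metric separations without latest landing times, it gives a runway assignment that is $R^{1+o(1)}$-competitive for every landing time (Theorem~\ref{runways}). In the later part of the paper we prove a lower bound of $R/4$ for all deterministic one-pass rules, and we show that the rule of~\cite{akl} has no bounded ratio even on three runways.

\section{Related Work}
In 1990, Manasse \emph{et al.}~\cite{mms} formulated the $k$-server problem, where the total distance is paid, and proved a deterministic lower bound of $k$. In 1995, Koutsoupias and Papadimitriou~\cite{kp} showed that the work function algorithm is $(2k-1)$-competitive. The time objective goes back to Koutsoupias and Taylor~\cite{kt}. In 2025, Frei \emph{et al.}~\cite{fksw} proved for it a deterministic lower bound of $2k-1$ and a randomized lower bound of order $k$.

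An algorithm with ratio $\gamma$ for distance has ratio at most $k\gamma$ for time. This gives the quadratic upper bound, and since $\gamma\ge k$, no deterministic result for distance can give less than $k^2$ in this way. For randomized algorithms, the $O(\log^2k)$ bound announced in 2026~\cite{openai} gives $O(k\log^2k)$. We use neither that result nor work functions.

The static aircraft landing problem was formulated by Beasley \emph{et al.}~\cite{beasley}. The timing of a given sequence on one runway is treated in~\cite{akl,faye}, and offline algorithms for aircraft classes are given in~\cite{bs}.

Our algorithm borrows several ideas. Moving virtual servers simultaneously on a tree is due to Chrobak and Larmore~\cite{cl}, and speeds proportional to the number of servers in a subtree were used by Bansal \emph{et al.}~\cite{bejk}. Our harmonic slopes and size-dependent weights are relatives of the entropy and the weighted depth of Bubeck \emph{et al.}~\cite{bcllm}. Trees whose clusters fuse over time were proposed by Lee~\cite{lee} for the randomized problem. Our tree is deterministic, and it may contract distances greatly. The time model can afford this, because a chain of servers can shift in parallel. The proofs below are self-contained.

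\section{Problem Formulation}
Let,\\
$R$ = the number of runways,\\
$N$ = the number of aircraft, numbered in their landing order,\\
$E_i\ge0$ = the earliest landing time of aircraft $i$,\\
$ST_i$ = the scheduled landing time of aircraft $i$,\\
$S_{i,j}$ = the separation time required if $i<j$ use the same runway.

\medskip
The starting state is described by a dummy aircraft $0$ that has landed on every runway at time $ST_0=0$. A schedule is feasible if
\[
ST_i\ge\max\{E_i,ST_{i-1}\},\qquad ST_j\ge ST_i+S_{i,j}\ \text{ for all $i<j$ on a common runway.}
\]
As in~\cite{akl}, different runways need no separation. The separations are \emph{$\alpha$-metric} if $d(i,j)/\alpha\le S_{i,j}\le d(i,j)$ for a given metric $d$, in which distinct aircraft may have distance zero. For example, if $S$ obeys the triangle inequality and $S_{i,j}\le\alpha S_{j,i}$, one can take $d(i,j)=\max\{S_{i,j},S_{j,i}\}$. An \emph{online} algorithm schedules aircraft $i$ knowing only the data of aircraft $0,\dots,i$.

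In the \emph{time-optimal $k$-server problem}, a configuration is a multiset of $k$ points of a metric space $(M,d)$. The time needed to pass from $X$ to $X'$ is
\[
\dist(X,X')=\min_{\text{bijections }\beta:X\to X'}\ \max_{p\in X}\ d(p,\beta(p)).
\]
All servers start at a point $o$. On seeing the request $r_i\in M$, an online algorithm chooses a configuration $X_i\ni r_i$ and pays $\dist(X_{i-1},X_i)$.

We embed $M$ isometrically in a normed space $\mathbb E$, for instance $\ell_\infty(M)$. The offline solution may use all of $\mathbb E$. Our algorithm places servers only at $o$ and at requested points, and it needs only the distances between these points.

\section{The Online Algorithm}
The algorithm records past requests in a function $f$ on $\mathbb E$. The superlevel sets of $f$ form a tree, on which we move one token for each server. A local clock on the tree measures how old the records are, and its slope measures how many servers a subtree has earned.

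Let $H_j=1+\frac12+\dots+\frac1j$, $H_0=0$, $\varepsilon=1/6$ and $\lambda=\varepsilon/H_{k+1}$. A parameter $\delta\le1/5$ is fixed in Equation~\eqref{param}.

\begin{Definition}
A \emph{cone} $(p,\varphi)$ is the function $v\mapsto\varphi-d(v,p)$ on $\mathbb E$. The algorithm stores finitely many cones, each with a \emph{radius} $\rho>0$, and $f$ is their maximum. A cone $(p',\varphi')$ \emph{dominates} a different cone $(p,\varphi)$ if $d(p,p')\le2(\varphi'-\varphi)$. An undominated cone is a \emph{mark}.
\end{Definition}

Domination is a strict partial order, so every cone is a mark or is dominated by one. The function $f$ is $1$-Lipschitz, and $f(p)=\varphi$ for a mark $(p,\varphi)$.

\begin{Definition}
The points of the tree $\T$ are the pairs $z=(u,U)$, where $U=U(z)$ is a connected component of $\{f\ge u\}$. The \emph{depth} of $z$ is $\dep z=u$. A point $(u',U')$ lies \emph{under} $(u,U)$ if $u'\ge u$ and $U'\subseteq U$. For $v\in\mathbb E$, let $\pi(v)$ be the point of depth $f(v)$ whose component contains $v$.
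\end{Definition}

Each set $\{f\ge u\}$ is a finite union of closed balls, and two balls meet exactly when their centres are at most the sum of the radii apart. Hence $\T$ is a finite tree with an infinite \emph{trunk} at the top. Lengths in $\T$ are differences of depth, and $z\wedge z'$ denotes the lowest common ancestor. On the line segment between $v$ and $v'$ we have $f\ge(f(v)+f(v')-d(v,v'))/2$, so \emph{the map $\pi$ is $1$-Lipschitz}. If $z$ lies under $z'$, then $[z,z')$ is the vertical segment that includes $z$ and excludes $z'$. The value of a piecewise constant function at $z$ always means its value just above $z$.

\begin{Definition}
The state of the algorithm consists of the cones and the following data.
\begin{itemize}
\item Each server has a \emph{home} in $M$ and a \emph{token} in $\T$. The number of tokens under $z$ is $m(z)$.
\item The \emph{reserve} $\Gamma$ is a finite union of segments $[z,z')$. With $\chi$ its indicator function, we put $t=m+\chi$.
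\item The \emph{clock} $c$ is a continuous piecewise linear function on $\T$. Its slope with respect to depth is $\lambda H_{x(z)}$ for an integer $0\le x(z)\le t(z)$. The \emph{height} of $z$ is $h(z)=c(z)-\dep z$.
\end{itemize}
\end{Definition}

The slope of $c$ lies in $[0,\varepsilon]$, so $c$ is $\varepsilon$-Lipschitz and $h$ is $1$-Lipschitz.

For a mark $(p,\varphi)$ of radius $\rho$, its height is $h(\pi(p))$. Its \emph{twig} consists of $\pi(p)$ and the ancestors of $\pi(p)$ of depth greater than $\varphi-2\rho$. Its \emph{seat} is the point of the twig at depth $\varphi-\rho$. Each mark owns a server, with home $p$ and token at the seat, except that the mark of the current request may still be \emph{pending}. Tokens not owned by a mark are \emph{free}.

\paragraph{Initialization.} Let $\rho_0$ be the distance from $o$ to the first request different from $o$. We start with the single cone $(o,0)$ of radius $\rho_0$. It owns one server, and the other $k-1$ tokens lie at depth $-2\rho_0$. All homes are $o$. We put $\Gamma=\emptyset$, $x=t$ and $c(\pi(o))=50\rho_0$.

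\paragraph{Insertion at $p$.} Put $\rho=h(\pi(p))/100$ and add the cone $(p,f(p)+50\rho)$ with radius $\rho$. Each old component lies in a new component of the same depth. This defines a map $\iota$ from the old tree to the new one, which preserves depth and ancestry. The new $\pi(v)$ lies under the image of the old $\pi(v)$. We carry the tokens, $\Gamma$ and all named points over by $\iota$, and define the new clock by
\begin{equation}\label{fuse}
c'(z)=\max\{c(w): z\text{ lies under }\iota(w)\}.
\end{equation}
Along any vertical path this is a maximum of finitely many continuous piecewise linear functions. On each piece its slope is zero or is the old slope at a preimage, so $x\le t$ remains true. Marks that become dominated free their tokens.

\paragraph{Renewal.} When a mark at $p$ has height at least $200\rho$, we perform an insertion at $p$. The new cone has at least twice the radius, and by transitivity it is undominated. We regard it as the same mark. Its token is kept and moves down to the new seat, over a distance of at most $50$ times the new radius.

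\paragraph{Episodes.} A request that creates a mark starts an \emph{episode}. The mark is pending until it receives a token or becomes dominated. The episode keeps a point $a$, the \emph{anchor}, which is the seat as long as the mark is pending. If a pending mark is renewed, $a$ moves down to the new seat and the traversed segment is added to $\Gamma$. Let $q$ be the first point outside $\Gamma$ on the upward path from $a$, possibly $a$ itself, and let
\[
\nu=m(q)+1 .
\]

\paragraph{Handover.} A free token at $z\in(a,q]$ is moved down to $a$, the segment $[a,z)$ is removed from $\Gamma$, and $z$ becomes the anchor. This changes neither $t$ nor $c$. If the mark was pending, it now owns this server, whose home becomes the requested point. This is the only way in which homes change.

\paragraph{Lift.} The \emph{loose} points are the positions of free tokens, the anchor, and the lower ends of $\Gamma$, except that the seat of a pending mark is not loose. A lower end is a point of $\Gamma$ with no part of $\Gamma$ immediately beneath it. To \emph{lift} an anchor or a lower end, we move it upwards and erase $\Gamma$ along the way. To lift any other loose point, we move one free token upwards from it. In both cases $t$ drops by one on the swept segment.

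\paragraph{Push.} A push is a continuous motion. A point called the \emph{top}, strictly under which $x=t$, moves upwards in one of two ways.
\begin{itemize}
\item In a \emph{repairing} push the top has $x<t$. It moves at speed $1/(H_t-H_x)$ and sets $x=t$ on the swept segment.
\item In an \emph{extending} push the top is $q$. It moves at speed $\nu$, adds the swept segment to $\Gamma$, and increases $x$ by one there.
\end{itemize}
The \emph{bottoms} are the highest loose points strictly under the top. Each bottom $w$ is simultaneously lifted at speed $t(w)$, and $x$ drops by one together with $t$. The clock is kept fixed above the top. Thus the top raises the clock beneath it at rate $\lambda$, and each bottom cancels this for its own subtree. So \emph{$c$ rises at rate $\lambda$ between the top and the bottoms and is unchanged elsewhere}.

An extending push is \emph{heavy} if it lifts a token from a bottom $s$ with $m(s)\ge(1-\delta)\nu$. There is at most one such bottom.

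\begin{algorithm}[ht]\caption{Processing a Request $r$}\label{alg}
\begin{algorithmic}[1]
\STATE Output the homes, with the server of a mark nearest to $r$ moved to $r$
\STATE \textbf{if} there is a mark at $r$ \textbf{then return}
\STATE $\omega\leftarrow f(r)$; perform an insertion at $r$
\STATE \textbf{if} the new cone is a mark \textbf{then} start an episode with $a$ at its seat
\STATE Apply the first applicable rule, repeatedly, until none applies:
\STATE \quad(1) If a mark has height at least $200$ times its radius, renew it.
\STATE \quad(2) In an episode with no pending mark, if $a=q$ or $\dep a\le\omega$, end the episode and forget the anchor.
\STATE \quad(3) In an episode, if a free token lies on $(a,q]$, hand it over.
\STATE \quad(4) If $x\ne t$, take a deepest $z$ with $x(z)<t(z)$. If $z$ is loose, lift it, leaving $c$ unchanged. Otherwise make a repairing push from $z$.
\STATE \quad(5) In an episode, make an extending push. If it is heavy with bottom $s$, first set $\omega\leftarrow\min\{\omega,\dep(s\wedge a)\}$.
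\end{algorithmic}
\end{algorithm}

The complete procedure is Algorithm~\ref{alg}. A lift or push lasts until rule (1) or (2) applies or a moving point reaches a \emph{breakpoint}. Breakpoints are the branch points, the tokens, the ends of $\Gamma$, the jumps of $x$ and the top. Termination is proved in Lemma~\ref{finite}.

No token is lifted from a point of $[a,q]$, because rule (3) has priority on $(a,q]$ and the anchor is lifted instead at $a$. Consequently,
\begin{equation}\label{stay}
\parbox{0.85\textwidth}{during an episode no token leaves the subtree of a point of $[a,q]$, and $\nu$ never decreases.}
\end{equation}
For the same reason, in an extending push the anchor is either a bottom or the seat of the pending mark.

\begin{lemma}\label{twig}
At all times $h>0$ on $\T$, and each mark $(p,\varphi)$ of radius $\rho$ satisfies:
\begin{enumerate}
\item[(a)] its height is at least $50\rho$;
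\item[(b)] every other cone $(p',\varphi')$ has $\varphi'-d(p,p')<\varphi-4\rho$;
\item[(c)] its twig carries no token other than its own, and no part of $\Gamma$ other than $[a,q)$ while the mark is pending.
\end{enumerate}
In particular $t\le1$ at the seat, and the component of the seat is the ball of radius $\rho$ around $p$.
\end{lemma}

\begin{proof}
By~\eqref{fuse}, the clock at the tip of a new cone is at least $f(p)+100\rho$, where $f$ is the old function. Clocks never decrease. This gives (a). It also gives $h>0$, since every leaf is the tip of a cone and $h$ increases upwards.

A new mark satisfies (b), because the old value of $f(p)$ is $\varphi-50\rho$. Suppose that a new cone $(p',\varphi')$ violates (b) for an old mark that it does not dominate. Then
\[
d(p,p')-4\rho\le\varphi'-\varphi<d(p,p')/2,
\]
so $d(p,p')<8\rho$ and $\varphi'<\varphi+4\rho$. Before the insertion we therefore had $f(p')>\varphi-8\rho$ and $h(\pi(p'))>42\rho$. Hence $\varphi'=f(p')+h(\pi(p'))/2>\varphi+13\rho$, a contradiction.

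By (b), for $\varphi-2\rho<u\le\varphi$ all other cones are below $u$ on the ball of radius $\varphi-u$ around $p$. This ball is thus a component of $\{f\ge u\}$. So a twig has no branch point, its points have no preimage under $\iota$ when it is created, and they have only themselves as preimages later. Tokens and $\Gamma$ move downwards only to the seat of their own mark or to the anchor. This gives (c).
\end{proof}

The next lemma is the place where parallel movement is used.

\begin{lemma}\label{cover}
For every $z\in\T$, each point of $U(z)$ is within $3h(z)$ of a mark. If a server with home $v$ is handed to the pending mark, the configuration of homes changes by at most $6h(\pi(v)\wedge a)$ in the distance $\dist$, where $a$ is the seat.
\end{lemma}

\begin{proof}
Let $v\in U(z)$, let the cone $(p',\varphi')$ attain $f(v)$, and let $(p,\varphi)$ be a mark that equals or dominates it. Put $D=\varphi-\dep z$. Then
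\[
d(v,p)\le(\varphi'-f(v))+2(\varphi-\varphi')\le2(\varphi-f(v))\le 2D .
\]
The tree distance from $z$ to $\pi(p)$ is at most $f(v)-\dep z+d(v,p)\le2D$. Hence $\varphi\le c(\pi(p))\le c(z)+D/3$, which gives $2D\le3h(z)$.

For the second claim take $z=\pi(v)\wedge a$. The connected set $U(z)$ contains $v$ and the request $r$, and it is covered by the closed balls of radius $3h(z)$ around the marks. So there are distinct marks at $p_1,\dots,p_n=r$ such that consecutive points of $v,p_1,\dots,p_n$ are at most $6h(z)$ apart. Each of these marks except the last owns a server. Moving every server of the chain one step forward replaces $v$ by $r$ in the configuration.
\end{proof}

\section{Proof of Competitiveness}
\begin{theorem}\label{main}
There is a function $\gamma(k)=k\cdot2^{O(\sqrt{\log k\log\log k})}$ with the following property. On every metric space and every request sequence, Algorithm~\ref{alg} costs at most $\gamma(k)\sum_i\dist(Y_{i-1},Y_i)$, for all configurations $Y_i\ni r_i$ in $\mathbb E$ with $Y_0=\{o,\dots,o\}$.
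\end{theorem}

For any other initial configuration, gathering the servers at one of its points first adds a constant that is independent of the requests.

The proof has three steps. The clock is bounded by the offline cost, the radii are bounded through the clock, and the movement is bounded through the radii. Fix the $Y_i$, and put
\[
W_i=\rho_0+\sum_{j\le i}\dist(Y_{j-1},Y_j).
\]
Let $W$ be the final value, which is at most twice the offline cost. We let the offline servers move to $Y_i$ before $r_i$ is processed.

For $z\in\T$ and a configuration $Y$, sort the $k$ numbers $\dep(z\wedge\pi(v))$, $v\in Y$, as $u_1\ge\dots\ge u_k$, and define
\[
P(z,Y)=\lambda\sum_{j=1}^k u_j/j .
\]
Let $y(z)$ be the number of $v\in Y$ with $\pi(v)$ under $z$. Three properties follow directly.
\begin{enumerate}
\item[(P1)] The slope of $P(\cdot,Y)$ at $z$ is $\lambda H_{y(z)}$, and $P(z,Y)\le\lambda H_k\dep z$.
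\item[(P2)] $|P(z,Y)-P(z,Y')|\le\varepsilon\dist(Y,Y')$, since $\pi$ and the order statistics are $1$-Lipschitz.
\item[(P3)] $P(z,Y)$ does not decrease when $z$ moves down or is carried over by an insertion.
\end{enumerate}

\begin{lemma}\label{clock}
While $r_i$ is processed, $V(z):=c(z)-P(z,Y_i)\le301W_i$ for all $z\in\T$.
\end{lemma}

\begin{proof}
Initially $V\le51\rho_0$. Offline moves preserve the bound by (P2), and insertions preserve it by~\eqref{fuse} and (P3). Otherwise only pushes change $c$. By continuity, it suffices to exclude a violation at a moment strictly between the beginning and the end of a push.

Sufficiently high on the trunk, $V$ still has its initial constant value. So under a violation $V$ attains its maximum, and we choose a maximizer $z$ of least depth. The slope of $V$ just above $z$ is positive, that is,
\begin{equation}\label{surplus}
x(z)>y(z).
\end{equation}
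On each edge $e$ leading down from $z$ we have $x_e\le y_e$, by maximality. Therefore
\begin{equation}\label{source}
\sum_e x_e\le\sum_e y_e\le y(z)<x(z).
\end{equation}
The push has raised $c(z)$. So $z$ lies strictly under the top and not under the starting position of a bottom, and $x=t$ around $z$. By~\eqref{source}, $z$ carries a token or is a lower end of $\Gamma$. This leaves two cases.

\medskip\noindent
\textbf{Case 1: $z$ is the current position of a bottom.}\\
Let $w$ be its starting position. On $[w,z)$ we have $x=x(z)-1\ge y(z)\ge y$, by~\eqref{surplus}. Hence $V(w)\ge V(z)$. But the push has not changed $V(w)$, so $V(z)\le301W_i$.

\medskip\noindent
\textbf{Case 2: $z$ is the seat of a mark $(p,\varphi)$ of radius $\rho$.}\\
By Lemma~\ref{twig} and~\eqref{surplus}, $y(z)=0$, so no point of $Y_i$ is within $\rho$ of $p$. Let the mark have been created by request $j$. Since $p\in Y_j$, we get $W_i-W_j\ge\rho$.

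Let $w=\pi(p)$ and $\tau=c(w)$, both taken just before that creation. For the initial mark, take $j=0$ and let $w$ be its first seat. The first cone of the mark has its tip at depth at most $\tau$. Since the radii at least double, all renewals together have added at most $100\rho$. By rule (1), $c(z)\le\varphi+200\rho\le\tau+300\rho$. The seat lies under the image of $w$. Applying (P3), and then (P2) and the earlier bound in the old tree, we obtain
\[
V(z)\le\tau+300\rho-P(w,Y_j)+\varepsilon(W_i-W_j)
\le301W_j+(300+\varepsilon)(W_i-W_j)\le301W_i .
\]
Both cases contradict the violation.
\end{proof}

\begin{lemma}\label{budget}
The radii of all cones sum to at most $11kW$.
\end{lemma}

\begin{proof}
If $\dep z\ge0$, then $\dep z\le c(z)\le301W+\varepsilon\dep z$ by Lemma~\ref{clock} and (P1). Hence $f\le362W$. The quantity $F=\sum_{v\in Y_i}f(v)$ starts at zero and never exceeds $362kW$. Offline moves decrease it by at most $kW$ in total, and insertions never decrease it.

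Consider an insertion at $p$ of radius $\rho$. If an offline server is within $\rho$ of $p$, then $F$ grows by at least $48\rho$. These radii sum to at most $363kW/48\le8kW$.

Any other insertion is the renewal, during some request $i$, of a mark created at an earlier request $j$, and $\rho\le W_i-W_j$. For a single mark, these radii sum to at most twice the growth of $W_i$ during its life. At most $k$ marks exist between two requests, so the total is at most $2kW$. Finally, $\rho_0\le W$.
\end{proof}

\begin{lemma}\label{finite}
Algorithm~\ref{alg} terminates.
\end{lemma}

\begin{proof}
Lemma~\ref{budget} holds after any finite number of steps, and a renewal doubles a radius. So a request causes finitely many insertions. A token that has been handed over stays under the anchor, so an episode has at most $k$ handovers.

Between such steps the tree is fixed. The tokens, the anchor, and the lower ends of $\Gamma$ and of $\{x<t\}$ move only upwards. A bottom has no loose point between itself and the top. So each application of rule (4), unless it ends the episode, brings one of these finitely many objects to one of the breakpoints that were present at the outset, or else lets a bottom catch the top. In the latter case the next lift from that point reaches such a breakpoint. Hence $x=t$ after finitely many steps.

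Rule (5) preserves $x=t$, and the same argument, now including $q$, bounds the number of its applications. Each of them has finite duration: either the height of the pending mark grows at rate $\lambda$, or the anchor approaches depth $\omega$ at speed at least one.
\end{proof}

For a request $r$, let $f_0$ be the value of $f(r)$ on its arrival. Let $\Delta$ be the sum of the radii inserted while it is processed.

\begin{lemma}\label{local}
After the first insertion, whenever rule (1) does not apply, every ancestor $z$ of $\pi(r)$ has $h(z)\le f_0-\dep z+1000\Delta$.
\end{lemma}

\begin{proof}
Let $(p,\varphi)$, of radius $\rho$, be a mark that equals or dominates the first cone of this request. Then $\varphi\ge f_0$ and $d(p,r)\le2(\varphi-f_0)$. Let $c_0$ be the value that $c(\pi(p))$ had on the arrival of $r$. At that time $c(\pi(r))\le f_0+100\Delta$, so
\[
c_0\le f_0+100\Delta+\varepsilon d(p,r).
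\]
Since then $f$ has grown by at most $50\Delta$ everywhere, so $\varphi\le c_0+50\Delta$. Together these inequalities give $\varphi-f_0\le225\Delta$ and $\varepsilon d(p,r)\le75\Delta$.

If the cone $(p,\varphi)$ was inserted during this request, then $\rho\le\Delta$. Otherwise $50\rho\le c_0-\varphi\le175\Delta$ by Lemma~\ref{twig}(a). In both cases $200\rho\le700\Delta$, and
\[
c(z)\le c(\pi(r))\le\varphi+200\rho+\varepsilon d(p,r)\le f_0+1000\Delta .\qedhere
\]
\end{proof}

We now fix the parameters:
\begin{equation}\label{param}
\begin{gathered}
J=1+\lceil\log_{3/2}(k+1)\rceil,\qquad\kappa=6J+1,\qquad
\eta=\min\Big\{1,\sqrt{\ln\kappa/\ln(k+1)}\Big\},\\
\delta=\kappa^{-1/\eta},\qquad\Lambda=1+\frac2{\eta\delta},\qquad g(j)=j^{-\eta}.
\end{gathered}
\end{equation}
By~\eqref{stay}, an episode splits into at most $J$ consecutive \emph{stages}, in each of which $\lfloor\log_{3/2}\nu\rfloor$ is constant.

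\begin{lemma}\label{heavy}
Let $\omega_1$ be the value of $\omega$ during the first heavy push of a stage. In the heavy pushes of this stage, the heavy bottoms travel at most $\frac65(f_0-\omega_1+1000\Delta)$ in total.
\end{lemma}

\begin{proof}
Let the first heavy push have $\nu=\nu_1$ and heavy bottom $s_1$, and put $b=s_1\wedge a\in(a,q]$. Call a point $z$ under $q$ \emph{big} if $m(z)\ge\frac45\nu_1$. Since $\nu<\frac32\nu_1$ throughout the stage, of any two big points one lies under the other.

A heavy bottom is big, and it is neither above nor under the anchor. By~\eqref{stay}, an anchor that becomes big stays big. So the anchor is not big between the first and the last heavy push of the stage. During this period $b$ therefore remains big and strictly above the anchor, and no token is handed over from a big point.

Let $u$ be the least depth of a big point that carries a free token. During the period, $u$ never increases. Indeed, insertions preserve depths and only increase $m$. Downward moves of other tokens do not decrease $m$. A token that is lifted from a big point stays at a big point.

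In a heavy push the heavy bottom is the point that attains $u$. It is comparable with $b$ and is not an ancestor of the anchor, so it lies under $b$. The total travel is thus at most $\dep s_1-\dep b$. At the first heavy push,
\[
\dep s_1\le c(s_1)\le c(b)+\varepsilon(\dep s_1-\dep b),
\]
so this difference is at most $\frac65h(b)$. Lemma~\ref{local} and $\dep b\ge\omega_1$ finish the proof.
\end{proof}

\begin{lemma}\label{length}
The total distance $L$ over which tokens are handed down satisfies
\[
L=O\big((k+1)^\eta\,(\Lambda/\lambda+J)\,kW\big).
\]
\end{lemma}

\begin{proof}
When a heavy push lowers $\omega$ from $\omega'$ to $\dep b$, where $b=s\wedge a$, we \emph{label} the points of $[a,b)$ of depth at most $\omega'$ with the current value of $\nu$. At that moment $\dep a>\omega'$, so the newly labelled segment has length $\omega'-\dep b$. Labels are carried over by insertions and vanish when their points leave $\Gamma$. Labelled points always lie in $[a,q)$, and by rule (2) none remains when the episode ends.

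Define
\[
\Phi=\int_\T\Big(\Lambda\sum_{j=1}^{m(z)}g(j)+\chi(z)\,w_z(t(z))\Big)\,dz,
\]
where
\[
w_z(j)=\begin{cases}(\Lambda+1)\,g(j),&\text{if $z$ has no label,}\\[2pt]
(\Lambda+\frac12)\,g(j)+\frac12\,g(\max\{j,\nu'\}),&\text{if $z$ has the label }\nu'.\end{cases}
\]
The trunk is cut off at a fixed depth, less than $-2W$ and above everything that ever moves.

All requests lie within $W$ of $o$, so the points of depth at most $-W$ always belong to the trunk. Insertions change nothing above that depth, so rule (4) never acts there. Rule (5) lifts no token along the trunk. Hence no token is ever above depth $-2W$, and
\begin{equation}\label{ends}
\Phi_{\rm end}-\Phi_{\rm start}\ge-2\Lambda kW .
\end{equation}
We now follow the changes of $\Phi$.

\medskip\noindent
\textbf{Insertions and renewals.} The sum $\sum_{j\le m}g(j)$ is subadditive in $m$, and $w_z$ is non-increasing. So carrying the state over by $\iota$ does not increase $\Phi$. The move to the seat of a renewed mark of radius $\rho$ adds at most $50(\Lambda+1)\rho$.

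\medskip\noindent
\textbf{Handovers.} Per unit of length, $\Phi$ drops by $w_z(t)-\Lambda g(t)\ge\frac12g(k+1)$.

\medskip\noindent
\textbf{Lifts.} Erasing $\Gamma$ releases $w_z(t)$ per unit of length. Lifting a token releases $\Lambda g(t)$ outside $\Gamma$. Inside $\Gamma$ it sweeps only unlabelled points, and releases
\[
(\Lambda+1)g(t)-g(t-1)\ge(\Lambda-1)g(t).
\]
In particular, rule (4) never increases $\Phi$.

\medskip\noindent
\textbf{Extending pushes.} The top increases $\Phi$ at rate $(\Lambda+1)\nu g(\nu)$. Let $\sigma$ be the number of marks whose clock is rising. Give each bottom $s$ the size $n_s=m(s)$, except that the anchor, if it is a bottom, has size $m(a)+1$. Counting the tokens under $q$ gives
\[
\sigma+\sum_s n_s=\nu .
\]
A bottom that erases $\Gamma$ has $n_s\le t(s)\le\nu$, and every label is at most $\nu$. So it releases potential at rate at least $(\Lambda+1)n_sg(\nu)$.

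A bottom that lifts a token releases potential at rate at least $(\Lambda-1)n_sg(n_s)$, since $jg(j)$ is non-decreasing. If it is not heavy, then $g(n_s)\ge(1+\eta\delta)g(\nu)$. By the choice of $\Lambda$, the rate is again at least $(\Lambda+1)n_sg(\nu)$. A heavy bottom falls short of this by at most $2n_sg(\nu)$, and its speed is at least $n_s$. Altogether, $\Phi$ grows at rate at most
\begin{equation}\label{rate}
(\Lambda+1)\sigma+2g(\nu)\cdot(\text{speed of the heavy bottom, if any}).
\end{equation}
The height of a mark of radius $\rho$ can be pushed up by at most $150\rho$ before it is renewed. So over the whole run the first term contributes at most $150(\Lambda+1)/\lambda$ times the sum of all radii.

\medskip\noindent
\textbf{Labelling.} The segment $[a,b)$ has none of the heavy bottom's tokens under it, so $t\le\nu-m(s)\le\delta\nu$ on it. Since $g(\delta\nu)=\kappa g(\nu)$, labelling releases at least $\frac12(\kappa-1)g(\nu)=3Jg(\nu)$ per unit of length.

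Let $C$ be the total released by labelling in one episode. Consider a stage whose first heavy push has the values $\nu_1$ and $\omega_1$. By then a length of $f_0-\omega_1$ has been labelled, with labels at most $\nu_1$. Hence
\[
C\ge3Jg(\nu_1)(f_0-\omega_1).
\]
By Lemma~\ref{heavy}, the second term of~\eqref{rate} contributes at most $C/J+2400\Delta$ in this stage. Over the episode it thus exceeds $C$ by at most $2400J\Delta$.

\medskip
Adding all changes, and using~\eqref{ends} and Lemma~\ref{budget}, we get
\[
\tfrac12g(k+1)\,L\le2\Lambda kW+\Big(50(\Lambda+1)+\frac{150(\Lambda+1)}\lambda+2400J\Big)\,11kW .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{cover}, the configuration that is output for a request is within $3h(\pi(r))\le300\Delta$ of the configuration of homes. It equals that configuration if there is a mark at $r$. By the triangle inequality, the cost is at most $600\sum\Delta$ plus the total movement of the homes.

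For a server with home $v$ and token $z$, call $\dep z-\dep(z\wedge\pi(v))$ its \emph{lag}. The lag is zero initially and for every server that a mark owns. Lifts and insertions do not increase it, and a handover increases it by at most the distance covered.

Suppose that the token reaches the seat $a$ of the pending mark, and let $\ell$ be its lag just before the home changes. Since $\dep a>f_0$, Lemmas~\ref{cover} and~\ref{local} bound the movement of the homes by
\[
6h(\pi(v)\wedge a)\le6(\ell+1000\Delta).
\]
The lag then returns to zero, so these values $\ell$ sum to at most $L$. The total cost is therefore at most
\[
6L+6600\sum\Delta=O\big((k+1)^\eta(\Lambda/\lambda+J)\,kW\big).
\]
By~\eqref{param}, both $(k+1)^\eta$ and $1/\delta$ are $2^{O(\sqrt{\log k\log\log k})}$, while $1/\eta$, $1/\lambda$ and $J$ are $O(\log k)$. Finally, $W$ is at most twice the offline cost.
\end{proof}

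\section{Multiple Runways}
We now return to the landing problem, with one server for each runway.

\begin{theorem}\label{runways}
For $\alpha$-metric separations there is a deterministic online algorithm whose schedule is feasible and satisfies
\[
ST_i\le(1+\alpha\gamma(R))\,ST_i^*
\]
for every aircraft $i$ and every feasible schedule $ST^*$. In particular, the same factor holds for the last landing time and for every non-negatively weighted sum of the landing times.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} in the metric $d$ with $k=R$, where $o$ is aircraft $0$ and $r_i$ is aircraft $i$. Label the servers along optimal bijections between consecutive configurations. Let $C_i$ be the cost up to request $i$. Assign aircraft $i$ to a server located at $r_i$, and put
\[
ST_i=C_i+\max_{j\le i}E_j .
\]
If $i<j$ share a runway, then $ST_j-ST_i\ge C_j-C_i\ge d(i,j)\ge S_{i,j}$. So the schedule is feasible.

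Given $ST^*$, let each offline server move in $\mathbb E$ along straight lines, at constant speed between the consecutive landings of its runway. Its speed is at most $\alpha$. The positions $Y_j$ at the times $ST_j^*$ therefore serve the first $i$ requests at cost at most $\alpha ST_i^*$. Theorem~\ref{main} gives $C_i\le\alpha\gamma(R)ST_i^*$, and clearly $\max_{j\le i}E_j\le ST_i^*$.
\end{proof}

\section{Lower Bounds}
An idle runway becomes ready for all aircraft at once, whereas an online server must choose a direction. Lower bounds for servers therefore do not carry over to runways, and we give a direct argument.

\begin{theorem}\label{lower}
No deterministic online runway assignment has a competitive ratio below $R/4$ for the last landing time. This holds for $\alpha=1$ and $E_i=0$, even if an additive constant is allowed.
\end{theorem}

\begin{proof}
Let $n=\lfloor(R+1)/2\rfloor$. We use $R+1$ aircraft types, grouped into $n$ pairs and, if $R$ is even, one single type. The separation is $0$ between equal types and $1$ between the two types of a pair. All other separations, including those from aircraft $0$, equal $2n$.

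The sequence consists of rounds. In a round we take each pair $p$ in turn and present its two types alternately. We stop as soon as two consecutive aircraft receive different runways, or when the same runway has been repeated $2n$ times. Let $j_p$ be the number of repetitions, so that at most $j_p+2$ aircraft are presented. The round ends with one aircraft of the single type, if there is one.

From its first to its last landing, a round lasts at least $\sum_pj_p$. It also lasts at least $2n$. This is clear if some $j_p=2n$. Otherwise every pair has used two runways, and since there are $R+1$ types, some runway has served two different groups. Summing over the rounds gives
\[
2\,ST_N\ge\sum_{\rm rounds}\Big(2n+\sum_pj_p\Big).
\]
For each pair $p$, consider the offline schedule that gives one runway to this pair and a separate runway to every other type. It finishes by time $2n+\sum_{\rm rounds}(j_p+2)$. Averaging over $p$, the optimum is at most
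\[
2n+\frac2n\,ST_N\le2n+\frac4R\,ST_N .
\]
As the number of rounds grows, $ST_N$ tends to infinity.
\end{proof}

We finally consider the rule of~\cite[Proposition~1]{akl}, applied so that no aircraft lands before its predecessor.

\begin{proposition}
For $R=3$ and $\alpha=1$, this rule has an unbounded competitive ratio for the last landing time.
\end{proposition}

\begin{proof}
Take types $A,A'$ at distance $\xi<1$ and types $B,B'$ at distance $1$. All other distances between different types, the distances from aircraft $0$, and all target times equal $10$. Let $E_i=0$, and repeat the sequence $A,A',B,B'$.

The rule lands the first three aircraft on runways $1,2,3$ at time $10$. In each later period, $A$ and $A'$ land without waiting, one on each of runways $1$ and $2$. These runways are then blocked for $B$ and $B'$ for $10$ time units, so both use runway $3$. Each period thus takes time $2$. Putting $A$ and $A'$ on one runway, and $B$ and $B'$ on one runway each, takes time $2\xi$ per period. The ratio tends to $1/\xi$, and $\xi$ is arbitrary.
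\end{proof}

\section{Conclusion}
The deterministic competitive ratio of the time-optimal $k$-server problem on general metrics is $k^{1+o(1)}$. For metric separations, independent runways and no latest landing times, the best ratio of a deterministic one-pass runway assignment is likewise $R^{1+o(1)}$. These are worst-case statements, and the lower bounds use separations of very different sizes. We make no claim about the running time of the algorithm, or about earliness and tardiness penalties around arbitrary target times.

The subpolynomial factor arises only in Lemma~\ref{length}, from paying for the heavy pushes. It remains open whether this factor can be made polylogarithmic or constant.

\end{document}
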